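# A SHORT CONVERGENCE PROOF FOR NEWTON'S METHOD WITH SEPARATE PRIMAL AND DUAL STEPS IN NONDEGENERATE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

Primal-dual algorithms for linear programming (LP) apply Newton's method to the optimality conditions. Evtushenko, Moretti and Zhadan [4] studied a variant in which the primal and dual variables move with different step lengths $\tau$ and $\alpha$. Related Newton methods for LP are treated in [5, 9, 10]. For the continuous Newton method with a common step, see [1, 7].

The main convergence result of [4] is its Theorem 1, which describes the method near a nondegenerate solution. The continuous version is asymptotically stable, its primal and dual errors decay with the separate exponents $\tau$ and $\alpha$, and an indicator vector identifies the basis. The discrete version converges linearly for steps in $(0,2)$ and quadratically for unit steps. The proof in [4] uses orthogonal decompositions of the trajectories and three outside results: Lyapunov's linearization principle, a discretization theorem [3, Theorem 2.3.7], and the classical convergence proof for Newton's method.

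We give a proof that needs none of these. It rests on one observation: the error left by a full Newton step is at most a constant times the *product* of the primal and dual errors. The identity behind this bound is the exact Taylor formula for a bilinear map. It appears in [4, (65), (68)], after the proof of the theorem, where it is used only for quadratic convergence. The bilinear structure and the nonsingular Jacobian are also exploited in [6]. Our contribution is to derive the whole theorem from this identity. The proof in [4] is the only earlier proof of the whole theorem known to us; we have not had access to the full texts of [5, 9, 10].

Section 2 defines the method, and Section 3 establishes the product bound. In Section 4, we prove the main theorem and, for completeness, the global theorem of [4] on bounded level sets. In Section 5, we give a short proof of the iteration bound of [4] for steepest descent. As in [4], the indicator vectors are assumed to be bounded, but the positive starting pair need not be feasible.

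Let $A$ be an $m\times n$ matrix of rank $m<n$, and put $\ell=n-m$. We consider the problems

$$
\textbf{(P)}\quad \min\{c^\top x:\ Ax=b,\ x\ge 0_n\},\qquad\quad
\textbf{(D)}\quad \max\{b^\top u:\ v=c-A^\top u\ge 0_n\}.
$$

Components of vectors carry superscripts, and iterates carry subscripts. We write $xv$ for the componentwise product, $D(x)$ for the diagonal matrix with diagonal $x$, $e_n$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

Let the rows of an $\ell\times n$ matrix $K$ form a basis of the null space of $A$, and put $d=Kc$. A pair $[x,v]$ is optimal if and only if it is nonnegative and satisfies

$$
R(x,v)=\begin{bmatrix} xv\\ Kv-d\\ Ax-b\end{bmatrix}=0_{2n}. \tag{1}
$$

We call a solution $[\bar x,\bar v]$ of (1) *nondegenerate* if the columns of $A$ indexed by the support of $\bar x$ form a nonsingular $m\times m$ matrix, and the columns of $K$ indexed by the support of $\bar v$ form a nonsingular $\ell\times\ell$ matrix. This is the hypothesis of [4, Theorem 1]. It places no restriction on the signs of $\bar x$ and $\bar v$. The two supports are disjoint and have $m$ and $\ell$ elements, so they partition $\{1,\dots,n\}$.

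## 2. Continuous and Discrete Versions of the Method

Fix $\alpha>0$ and $\tau>0$, and put

$$
\lambda=\frac{\alpha}{\tau},\qquad
W(x,v)=\begin{bmatrix}\lambda D(v)&D(x)\\ 0&K\\ A&0\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}\alpha I_{n+\ell}&0\\ 0&\tau I_m\end{bmatrix}.
$$

The continuous version of the method [4, (16)] is

$$
\begin{bmatrix}\dot x\\ \dot v\end{bmatrix}=-W^{-1}(x,v)\,\Gamma R(x,v), \tag{2}
$$

and the discrete version [4, (59)] is

$$
\begin{bmatrix}x_{k+1}\\ v_{k+1}\end{bmatrix}=\begin{bmatrix}x_k\\ v_k\end{bmatrix}-W^{-1}(x_k,v_k)\,\Gamma R(x_k,v_k). \tag{3}
$$

The *indicator vector* $y$ of [4, (30), (31), (33)] has the components

$$
y^i=1+\frac{\dot x^i}{\tau x^i}=-\frac{\dot v^i}{\alpha v^i}. \tag{4}
$$

The two expressions agree because $\lambda v\dot x+x\dot v=-\alpha xv$. If one denominator vanishes, the other expression is used. Ratios of this kind are known as Tapia indicators [2].

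Let $J$ be the Jacobian of $R$, that is, the matrix $W$ with $\lambda=1$. Block multiplication gives

$$
W\begin{bmatrix}\tau I_n&0\\ 0&\alpha I_n\end{bmatrix}=\Gamma J. \tag{5}
$$

Thus $W$ is nonsingular exactly when $J$ is. The right-hand side of (2) is then the ordinary Newton step $-J^{-1}R$, with its primal part multiplied by $\tau$ and its dual part by $\alpha$.

## 3. Newton's Directions near a Solution

Fix a nondegenerate solution $[\bar x,\bar v]$. Define the errors and a neighborhood of the solution by

$$
\xi=x-\bar x,\qquad \eta=v-\bar v,\qquad U=\{[x,v]:\ \|\xi\|<r,\ \|\eta\|<r\}.
$$

**Lemma 1.** *There are $C>0$ and $0<r\le 1/(2C)$ such that, everywhere in $U$, the matrix $W$ is nonsingular and*

$$
-W^{-1}\Gamma R=\begin{bmatrix}\tau(f-\xi)\\ \alpha(g-\eta)\end{bmatrix},
\qquad\text{where}\quad \|f\|,\ \|g\|\le C\,\|\xi\|\,\|\eta\|. \tag{6}
$$

**Proof.** We start with the standard check that $J(\bar x,\bar v)$ is nonsingular. Suppose that $\bar vp+\bar xq=0_n$, $Kq=0_\ell$ and $Ap=0_m$. The first equation confines $p$ to the support of $\bar x$ and $q$ to the support of $\bar v$. By nondegeneracy, the other two give $p=q=0_n$. By continuity, there is a $C$ such that $\|J^{-1}\|\le C$ in $U$ for all sufficiently small $r$.

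Expanding $(x-\xi)(v-\eta)=\bar x\bar v=0_n$ gives $xv=v\xi+x\eta-\xi\eta$. Also $Kv-d=K\eta$ and $Ax-b=A\xi$. Together these equalities read

$$
R(x,v)=J(x,v)\begin{bmatrix}\xi\\ \eta\end{bmatrix}-\begin{bmatrix}\xi\eta\\ 0_n\end{bmatrix}.
$$

In view of (5) and $\|\xi\eta\|\le\|\xi\|\|\eta\|$, formula (6) holds with $\begin{bmatrix}f\\ g\end{bmatrix}=J^{-1}\begin{bmatrix}\xi\eta\\ 0_n\end{bmatrix}$. $\square$

## 4. Convergence Properties

**Theorem 1** ([4, Theorem 1]). *Let $[\bar x,\bar v]$ be a nondegenerate solution of* (1), *and let $\alpha>0$, $\tau>0$.*

(a) *The pair $[\bar x,\bar v]$ is an asymptotically stable equilibrium of* (2).

(b) *Every trajectory of* (2) *that starts sufficiently close to this pair satisfies*

$$
\lim_{t\to\infty}\frac{\ln\|x(t)-\bar x\|}{t}=-\tau,\qquad
\lim_{t\to\infty}\frac{\ln\|v(t)-\bar v\|}{t}=-\alpha, \tag{7}
$$

*except that the first relation is replaced by $x(t)\equiv\bar x$ if $x(0)=\bar x$, and the second by $v(t)\equiv\bar v$ if $v(0)=\bar v$.*

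(c) *Along every such trajectory, $y^i(t)\to1$ if $\bar x^i\ne0$, and $y^i(t)\to0$ if $\bar x^i=0$.*

(d) *If $\max[\alpha,\tau]<2$, then the iteration* (3) *converges locally to $[\bar x,\bar v]$ at least linearly. If $\alpha=\tau=1$, the convergence is quadratic.*

**Proof.** (a) In $U$ we have $\dot\xi=\tau(f-\xi)$ by (6), and hence

$$
\left|\frac{d}{dt}\|\xi\|^2+2\tau\|\xi\|^2\right|=2\tau|\xi^\top f|\le 2\tau C\|\eta\|\,\|\xi\|^2. \tag{8}
$$

Since $C\|\eta\|\le1/2$, it follows that

$$
-3\tau\|\xi\|^2\le\frac{d}{dt}\|\xi\|^2\le-\tau\|\xi\|^2. \tag{9}
$$

The same inequalities hold with $\xi,\tau$ and $\eta,\alpha$ interchanged. Neither error norm increases, so a trajectory starting in $U$ stays in a compact subset of $U$ and exists for all $t\ge0$. By (9), both norms tend monotonically to zero.

(b) By (9), the error $\xi(t)$ is identically zero if $\xi(0)=0_n$, and is never zero otherwise. In the second case, we divide (8) by $2\|\xi\|^2$:

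$$
\left|\frac{d}{dt}\ln\|\xi\|+\tau\right|\le\tau C\|\eta\|\to0 .
$$

Averaging over $[0,t]$ gives the first limit in (7). The argument for $\eta$ is symmetric.

(c) By (a) and (6), $\dot x$ and $\dot v$ tend to zero. If $\bar x^i\ne0$, the first expression in (4) tends to $1$. Otherwise $\bar v^i\ne0$, and the second expression tends to $0$.

(d) In $U$, the iteration reads $\xi_{k+1}=(1-\tau)\xi_k+\tau f_k$ and $\eta_{k+1}=(1-\alpha)\eta_k+\alpha g_k$. Put $\rho_k=\max[\|\xi_k\|,\|\eta_k\|]$ and $\kappa=\max[|1-\alpha|,|1-\tau|]<1$. Then

$$
\rho_{k+1}\le(\kappa+2C\rho_k)\,\rho_k .
$$

If $\rho_0<r$ and $\kappa+2C\rho_0<1$, induction shows that the iterates stay in $U$ and $\rho_k\le(\kappa+2C\rho_0)^k\rho_0$. For $\alpha=\tau=1$ we have $\kappa=0$, so $\rho_{k+1}\le2C\rho_k^2$. $\square$

In [4], the relations (7) are stated for upper limits. The exceptional cases in (b) are not mentioned there, but they must be excluded, since the logarithm is then taken of zero.

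The product bound also supplies a step that linearization does not. When $\alpha\ne\tau$, the linear part $\dot\xi=-\tau\xi$, $\dot\eta=-\alpha\eta$ does not by itself determine both exponents. For example, in the system $\dot\xi=-3\xi+\eta^2$, $\dot\eta=-\eta$ with $\eta(0)\ne0$, the variable $\xi$ decays like $e^{-2t}$ rather than $e^{-3t}$. Estimate (6) rules out such terms.

We turn to the global result of [4]. For positive $x$ and $v$, put

$$
L(x,v)=\|D^\lambda(x)v\|+\|Ax-b\|+\|Kv-d\|.
$$

(The first term is printed without a norm in [4]; any norm may be used below.) The following proof is the argument of [4] by first integrals, with the appeal to La Salle's principle removed.

**Theorem 2** ([4, Theorem 2]). *Let* **(P)** *and* **(D)** *have a unique optimal pair $[x_*,v_*]$. Let $x_0,v_0>0_n$ be such that the set $\Omega$ of positive pairs with $L(x,v)\le L(x_0,v_0)$ is bounded. Then every trajectory of* (2) *starting in $\Omega$ exists for all $t\ge0$ and converges to $[x_*,v_*]$.*

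**Proof.** The matrix $J$ is nonsingular at positive pairs. Indeed, $Ap=0_m$ and $Kq=0_\ell$ imply $p^\top q=0$. Then $vp+xq=0_n$ gives $\sum_i(v^i/x^i)(p^i)^2=0$, so $p=q=0_n$.

As long as the trajectory is positive, differentiation using (2) shows that the vectors

$$
e^{\alpha t}D^\lambda(x)v,\qquad e^{\alpha t}(Kv-d),\qquad e^{\tau t}(Ax-b) \tag{10}
$$

are constant. Hence $L$ decreases, and the trajectory stays in the bounded set $\Omega$. The constancy of the first vector then keeps all components away from zero on bounded time intervals. So the trajectory exists and is positive for all $t\ge0$. By (10), each of its limit points is a nonnegative solution of (1), and therefore equals $[x_*,v_*]$. $\square$

## 5. Iteration Bound for Steepest Descent

Now let the steps vary from one iteration to the next. At a positive pair $[x_k,v_k]$, the matrix $J$ is nonsingular, as just shown. By (5), the indicator $y_k$ does not depend on the steps. By (4), iteration (3) takes the form

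$$
x_{k+1}=x_k\,[e_n-\tau(e_n-y_k)],\qquad v_{k+1}=v_k\,[e_n-\alpha y_k], \tag{11}
$$

which also makes sense for zero steps. It multiplies $Ax_k-b$ by $1-\tau$ and $Kv_k-d$ by $1-\alpha$.

Fix a safety factor $0<\omega<1$. Steps $\alpha,\tau\ge0$ are *admissible* if

$$
\alpha y_k^i\le\omega,\qquad \tau(1-y_k^i)\le\omega,\qquad 1\le i\le n.
$$

These are the conditions [4, (67), (72)], and they keep the new pair positive. Put

$$
\vartheta_k=x_k^\top v_k+\|Ax_k-b\|+\|Kv_k-d\|.
$$

The steepest descent method [4, (73), (74)] chooses admissible steps that minimize $\vartheta_{k+1}$.

An iteration bound for feasible positive starting pairs is stated in [4, Theorem 3], with a reference to [5] in place of a proof. We obtain it without feasibility. The only tool is the inequality $pq\le(p+q)^2/4$, whose componentwise use is familiar in interior point theory [8].

**Theorem 3.** *Let $x_0,v_0>0_n$, and suppose that the steepest descent iterates satisfy $\|y_k\|_\infty\le\sigma$ for all $k$. Then, for $0<\varepsilon<\vartheta_0$, we have $\vartheta_k<\varepsilon$ whenever*

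$$
k\ge\left\lceil\frac{1+\sigma}{\omega}\,\ln\frac{\vartheta_0}{\varepsilon}\right\rceil. \tag{12}
$$

**Proof.** The steps $\alpha=\tau=h$ with $h=\omega/(1+\sigma)$ are admissible. By (11), they multiply $x_k^i$ and $v_k^i$ by two factors whose sum is $2-h$. Hence they multiply each product $x_k^iv_k^i$ by at most $(1-h/2)^2$. They multiply both residual norms by $1-h\le(1-h/2)^2$.

The minimizing steps do at least as well, so $\vartheta_{k+1}\le(1-h/2)^2\vartheta_k$. Thus $\vartheta_k<e^{-hk}\vartheta_0$ for $k\ge1$, and (12) gives $e^{-hk}\vartheta_0\le\varepsilon$. $\square$

The bound in [4] has $\lceil\vartheta_0/\varepsilon\rceil$ under the logarithm, so it follows from (12). For $\varepsilon>\vartheta_0$ no iteration is needed. In the borderline case $\varepsilon=\vartheta_0$, the formula of [4] gives zero, whereas the strict inequality requires exactly one iteration.
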